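# Smallest matching models for max-cut in 3-connected planar graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAX-CUT problem on a planar graph $G$ with $n$ nodes can be solved by a matching computation in an associated graph, which is usually assembled from one gadget ("city") per face. We ask how small this graph can be, and whether cities are needed at all. We consider all graphs whose perfect matchings encode exactly the cuts of $G$, each edge of $G$ being read off at a node of its own. We call them matching models. No locality is assumed. We prove that a graph has a matching model if and only if it is planar, and that every model of a 3-connected graph reduces to a union of cities. A city with $d\ge3$ terminals needs $3d-6$ edges, and an extension of Turán's theorem gives the exact trade-off between its nodes and edges. Consequently, a smallest model of a 3-connected planar graph has exactly $6n-12$ edges, except that triangulations of odd order need one more. Finally, we reduce MAX-CUT on any weighted planar graph with $n\ge4$ to a matching problem with $6n-12$ edges and at most $(8n-16)/3$ nodes.

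## 1 Introduction

Maximum cuts in planar graphs, and with them ground states of two-dimensional spin glasses, can be computed by matching techniques [1]. A common scheme goes back to Kasteleyn [2] and Fisher [3]. Every node of the dual graph is replaced by a gadget that enforces a parity condition, so that perfect matchings describe cuts. The matching computation dominates the running time, and so the size of the expanded graph matters.

For a triangulation with $n$ nodes, the construction of Shih, Wu, and Kuo [4] has $14n-28$ nodes and $21n-42$ edges. Liers and Pardella [5] use chains of $K_4$ cities and obtain $8n-16$ nodes and $15n-30$ edges. Triangles, as used by Schraudolph and Kamenetsky [6], give $6n-12$ nodes and $9n-18$ edges. Economical gadgets for the related $T$-join problem are due to Berman et al. [7]. If neighboring triangles share a node, one arrives at the line-graph construction described by Kuperberg [8], with $3n-6$ nodes and $6n-12$ edges for even $n$.

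In this work, we determine where this sequence of improvements ends. There might be better cities, and there might be better graphs that do not consist of cities. We settle the first possibility completely. We exclude the second for 3-connected graphs, provided that the status of each edge is read off at its own node of the matching graph. The same argument shows that no nonplanar graph admits such an encoding, however large.

We are not aware of earlier bounds of this kind. Small graphs with a prescribed behavior on their terminals are studied as matching-mimicking networks [9, 10], where the concern is arbitrary behavior rather than the exact cost of parity. The closest impossibility results we know are those of Gurjar et al. [11], who exclude planarizing gadgets for perfect matching, and of Gobron [12], who shows that a certain Pfaffian representation of the Ising partition function requires planarity. Our matching graphs are arbitrary and need not be Pfaffian.

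Section 2 fixes the notation. Section 3 gives the upper bound, a routine extension of the construction in [8] by the cities of [5]. The main results are in Section 4, which finds the smallest cities, and Section 5, which shows that cities are unavoidable. Section 6 presents a variant with fewer nodes.

## 2 Preliminaries

The graph $G=(V,E)$ is simple, with $|V|=n$ and $|E|=m$. Auxiliary graphs may have parallel edges. A *cut* $\delta(Q)$ is the set of edges with exactly one end in $Q$, where $Q$ may be empty. After negating the weights $w$, we look for a cut of minimum weight.

An edge set is *Eulerian* if all its degrees are even. Over $\mathbb F_2$, the cuts and the Eulerian sets are orthogonal complements. Every subset of a forest $F$ is the intersection of $F$ with a cut. If $G$ is plane and connected, its cuts are the Eulerian sets of the dual $G_D$.

**Matching models.** A *matching model* of $G$ consists of a graph $H$, pairwise distinct nodes $v_e$ ($e\in E$) of $H$, called *gates*, and edge sets $A_e\subseteq\delta(v_e)$. For a perfect matching $M$ of $H$ let
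$$x_e(M)=|M\cap A_e|\in\{0,1\}.$$
We require that the vectors $x(M)$ are exactly the incidence vectors of the cuts of $G$. A cut may be represented many times. If we add $w(e)$ to the weight of every edge of $A_e$, a minimum-weight perfect matching yields a minimum cut.

In [5, 6], each edge $e$ has its own edge in $H$, whose presence in $M$ (or absence from $M$) signals that $e$ is cut. Every such encoding is a matching model. Indeed, any two of these edges lie in a common perfect matching, so they are disjoint, and we take one end of each as a gate. Some condition like distinct gates is needed, since otherwise two nodes joined by one edge per cut would encode any graph.

**Cities.** Let the nodes of a graph $H$ be divided into a set $T$ of $d$ *terminals* and a set $I$ of $i$ *inner* nodes. Let $\operatorname{def}$ denote the number of nodes left exposed by a maximum matching, and put
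$$D(H)=\max_{Y\subseteq T}\operatorname{def}(H[I\cup Y]).$$
This number is additive over components, and it is positive if $d\geq1$. An independent set of terminals has at most $i+D(H)$ elements.

We call $H$ a *city* if $d\ge1$ and $H[I\cup Y]$ has a perfect matching for every $Y\subseteq T$ with $i+|Y|$ even. A city has $D(H)=1$.

A *clique tree* is a connected graph whose blocks are complete graphs on at least three nodes, with every node in at most two blocks. Its inner nodes are the cut nodes. It has $i+1$ blocks, whose sizes sum to $d+2i$.

Clique trees are cities. Complete graphs clearly are. If two cities are glued at a terminal that becomes inner, we give this node to the side that would otherwise have odd order.

**Tight cuts.** A connected graph is *matching covered* if it has an edge and every edge lies in a perfect matching. A cut $\delta(S)$ of such a graph is *tight* if every perfect matching contains exactly one of its edges. It is *nontrivial* if both sides have more than one node.

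Two perfect matchings that use the same edge of a tight cut can be *combined*, taking one inside $S$ and the other outside. Hence the perfect matchings of the graph obtained by shrinking $S$ are exactly the restrictions of the original ones. We use the following form of Lovász's matching lattice theorem [13], see also [14].

**Fact.** *Let $H$ be matching covered without nontrivial tight cuts, and suppose that its underlying simple graph is not the Petersen graph. Then every $z\in\mathbb Z^{E(H)}$ for which $z(\delta(a))$ is the same at all nodes $a$ is an integer combination of perfect matchings.*

## 3 The Construction

Let $G$ be plane and 2-connected. For each face $f$, of length $d_f$, choose a city $H_f$ with $i_f$ inner nodes and one terminal for each edge of $f$. Identify the two terminals belonging to an edge $e$ to a node $v_e$. We call the result an *expansion* of $G$. Assume that its order $m+\sum_f i_f$ is even.

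A perfect matching orients $G_D$: direct $e$ towards the face whose city covers $v_e$. By the definition of a city, the orientations that occur are exactly those in which each $f$ has in-degree congruent to $i_f$ modulo 2.

In a connected graph, in-degree parities can be prescribed freely as long as their sum has the parity of the number of edges. To see this, orient the edges outside a spanning tree arbitrarily and then process the tree from its leaves. Thus some admissible orientation $R$ exists. The others arise from $R$ by reversing an Eulerian set of $G_D$, that is, a cut of $G$. Let $A_e$ consist of the edges at $v_e$ in the city at the tail of $e$ in $R$. Then the expansion is a matching model.

Now let every $H_f$ be a clique tree with blocks $K_3$ and $K_4$. It has $3d_f-6$ edges, and $i_f$ can be any integer from $\lceil d_f/2\rceil-2$ to $d_f-3$. By Euler's formula, the number of edges of the expansion is
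$$\sum_f(3d_f-6)=6m-6(m-n+2)=6n-12 .$$
Its order can be any integer from $2n-4+o/2$ to $3n-6$, where $o$ is the number of odd faces.

This range contains an even number unless $G$ is a triangulation and $n$ is odd. In that case we attach a pendant edge to one triangle and move the terminal to the new node. The result is again a city. We have shown the following.

**Theorem 1.** *Every 2-connected planar graph has a matching model with $6n-12$ edges, unless it is a triangulation of odd order. In that case it has one with $6n-11$ edges.*

### 3.1 Example

For the cube, six copies of $K_4$ are glued to a graph with 12 nodes and 36 edges. The transformation in [5] has 24 nodes and 48 edges. For a large square grid we obtain $2n-4$ nodes and $6n-12$ edges, compared with about $4n$ and $8n$.

## 4 The Size of a City

For an integer $k\ge3$ and a graph $H$ with terminals, write $D=D(H)$ and let
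$$\Phi_k(H)=|E(H)|-k(d+2i)+\binom{k+1}2(i+D).$$
Equivalently,
$$\Phi_k(H)=|E(H)|-kd+\frac{k(k-3)}2\,i+\binom{k+1}2D .$$
If all components of $H$ are clique trees, then
$$\Phi_k(H)=\sum_{\text{blocks }B}\tfrac12(|B|-k)(|B|-k-1).\tag{1}$$
We call $H$ *$k$-extremal* if, in addition, all blocks are $K_k$ or $K_{k+1}$. This includes the empty graph.

**Theorem 2.** *For every $k\geq3$ and every graph $H$ with terminals, $\Phi_k(H)\ge0$. Equality holds if and only if $H$ is $k$-extremal.*

For $i=0$ the number $D$ is the independence number, and these are the inequalities of Turán's theorem [15].

*Proof.* Deleting a parallel edge lowers $\Phi_k$, so we consider simple graphs. We use induction on $k$ and, for fixed $k$, on the number of nodes. We may assume that $H$ is connected and nonempty. By (1), it suffices to show that $\Phi_k(H)\le0$ forces $H$ to be $k$-extremal.

*Step 1: a terminal $t$ has degree at least $k$.* Let $H'=H-t$. Then $D(H')\le D(H)$ and
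$$\Phi_k(H)=\Phi_k(H')+(\deg t-k)+\binom{k+1}2\bigl(D(H)-D(H')\bigr).$$
All three terms must vanish. Hence $H'$ is $k$-extremal with $D$ components, and the neighborhood $N$ of $t$ has $k$ nodes.

Let $S=N\cap I$. Cut $H'$ apart at the nodes of $S$, turning each of them into two terminals. This gives $D+|S|$ clique trees, which we call pieces.

Suppose that every piece has a terminal outside $N$. Then we can choose $Y\subseteq T\setminus N$ with $t\in Y$ such that every piece contains an odd number of nodes of $(I\setminus S)\cup Y$. Counting the isolated node $t$, the graph $H[I\cup Y]-S$ has at least $D+|S|+1$ odd components. So $H[I\cup Y]$ has deficiency above $D$, which is impossible.

Hence all terminals of some piece lie in $N$, and they are distinct nodes of $H$. A piece with $b$ blocks has at least $k+(b-1)(k-2)$ terminals. Thus this piece is a single $K_k$ with node set $N$. The node $t$ extends it to a $K_{k+1}$, and $H$ is $k$-extremal.

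From now on all terminals have degree at most $k-1$.

*Step 2: a reduction.* Let $t$ be a terminal of degree $r$ with at most one inner neighbor. Let $U$ consist of $t$ and its terminal neighbors, let $q$ edges be incident with $U$, and let $H'=H-U$.

If $t$ has no inner neighbor, then $|U|=r+1$. Moreover $D(H')\le D(H)-1$, since $t$ can be added as an isolated node.

If $t$ has an inner neighbor $v$, then $|U|=r$, and we make $v$ a terminal of $H'$. Leaving out $v$ in $H'$ gives the same deficiency as including the pendant node $t$ in $H$. Hence $D(H')\le D(H)$.

In both cases,
$$\Phi_k(H)\ge\Phi_k(H')+q-kr+\binom k2.\tag{2}$$

*Step 3: for some $t$, all nodes of $U$ have degree $k-1$ and exactly one inner neighbor.* Here $r=|U|=k-1$, and $q\ge r^2-\binom r2=\binom k2$, with equality only if $U$ is a clique. By (2), $U$ is a clique and $H'$ is $k$-extremal.

In particular, $v$ is not a cut node of $H-U$, while every other inner node of $H$ is one. The same reasoning applies to each node of $U$ in place of $t$, so all of them have the inner neighbor $v$. Thus $H$ arises from $H'$ by attaching a $K_k$ at $v$, and it is $k$-extremal.

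From now on we assume that Step 3 does not apply.

*Step 4: $k\ge4$.* Let $T_0$ be the set of terminals without inner neighbors. Choose a maximal independent subset $T_1$ of $T_0$ and a maximal independent subset $T_2$ of $T_0\setminus T_1$. Each has at most $D$ elements. Let $K=H[T\setminus(T_1\cup T_2)]$.

In $K$, the remaining nodes of $T_0$ have degree at most $k-3$. All other nodes have degree at most $k-2$, with equality only if they have degree $k-1$ in $H$ and exactly one inner neighbor. A $(k-2)$-regular component of $K$ would therefore fall under Step 3.

So each component has a node of degree below $k-2$. Coloring greedily in order of decreasing distance from this node, we color $K$ with $k-2$ colors. It follows that $d-2D\le(k-2)(i+D)$, and hence
$$\Phi_k(H)-\Phi_{k-1}(H)=k(i+D)-(d+2i)\ge0.$$
By induction $H$ is $(k-1)$-extremal. By (1), all its blocks are $K_k$.

*Step 5: $k=3$.* Now $\Phi_3=|E(H)|-3d+6D$. A terminal of degree at most one gives $\Phi_3(H)>0$ by (2), so all terminals have degree two. If one of them has two terminal neighbors, (2) forces $q=3$ and $H=K_3$. Otherwise, two adjacent terminals would fall under Step 3. We may thus assume that $T$ is independent, and we derive a contradiction.

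Let $B$ be a component of $H[I]$ that is a tree, with color classes $A$ and $A'$. Suppose that $|A|=|A'|$ and that no terminal has both neighbors in $B$. Let $p$ and $p'$ terminals be adjacent to $A$ and $A'$, respectively, where $p\ge p'$. Obtain $H'$ by deleting $B$ and the latter $p'$ terminals.

When these terminals are absent, deleting $A$ isolates $A'$ and lowers the matching number by at most $|A|=|B|/2$. Hence $D(H')\le D(H)$, and
$$\Phi_3(H)\ge\Phi_3(H')+(|B|-1+p+2p')-3p'>0,$$
a contradiction.

So each tree component either has unequal color classes, or has even order and contains both neighbors of some terminal. Let $Y$ contain one such terminal for each tree of the second kind. Every tree component then gives its own component of $H[I\cup Y]$ without a perfect matching.

There are therefore at most $D$ tree components, and $H[I]$ has at least $i-D$ edges. Using $d\le i+D$, we get
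$$\Phi_3(H)\ge 2d+(i-D)-3d+6D=i-d+5D\ge4D.$$
Hence $D=0$, so $d=0$ and $\Phi_3(H)\ge i>0$. This is the final contradiction. □

**Corollary 1.** *A city with $d\ge3$ terminals has at least $3d-6$ edges. For $0\le i\le d-3$, the cities with $d$ terminals, $i$ inner nodes and fewest edges are exactly the clique trees whose $i+1$ blocks differ in size by at most one.*

*Proof.* Apply Theorem 2 with $D=1$, first for $k=3$ and then for $k=\lfloor(d+2i)/(i+1)\rfloor\ge3$. The required clique trees exist, as the blocks can be arranged in a chain. □

## 5 Cities Are Unavoidable

An arbitrary matching model comes with no division into faces. We recover this division from the parity constraints that its matchings satisfy. Lemma 1 does so in the absence of tight cuts, and Lemmas 2 and 3 serve to remove the tight cuts.

For a function $s_a:\delta(a)\to\mathbb F_2$, we write $s_a(M)$ for its value on the edge of $M$ at $a$.

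**Lemma 1.** *Let $H$ be as in the Fact, and let $U$ be a set of at least three nodes. Let functions $s_a:\delta(a)\to\mathbb F_2$ be given, with $s_a=0$ for $a\notin U$. Suppose that the vectors $(s_a(M))_{a\in U}$, over all perfect matchings $M$, are exactly the vectors with even sum. Then there are constants $\pi_a\in\mathbb F_2$ and a coloring $c:E(H)\to\mathbb F_2$ such that $c(h)=s_a(h)+\pi_a$ for every edge $h$ and both its ends $a$.*

*Proof.* For an edge $h=ab$ put $\ell(h)=s_a(h)+s_b(h)$. Then $\ell$ sums to zero on every perfect matching. Alternating signs along a closed walk of even length give an integer vector $z$ with $z(\delta(a))=0$ for all $a$. By the Fact, $\ell$ sums to zero along every such walk.

Two odd closed walks can be joined to an even one by a path traversed twice. So all odd closed walks have the same sum $\varepsilon$. If there are none, let $\varepsilon=0$. Now $\ell+\varepsilon$ sums to zero on all closed walks, and therefore $\ell(h)=\pi_a+\pi_b+\varepsilon$ for suitable constants $\pi_a$.

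If $\varepsilon=0$, we are done. Otherwise $s_a(h)+\pi_a$ differs at the two ends of each edge, so every perfect matching satisfies the integer equation
$$\sum_a(-1)^{s_a(M)+\pi_a}=0 .$$
As $|U|\ge3$, some matching makes the terms of two given nodes of $U$ positive. Another one makes both negative and leaves all other terms unchanged. The two sums differ by four, a contradiction. □

**Lemma 2.** *Let $v,v_1,v_2,v_3$ be nodes of a graph $H$, where $v_1,v_2,v_3$ differ from $v$ and are not all equal. Let $A_j\subseteq\delta(v_j)$ and $x_j(M)=|M\cap A_j|$. If perfect matchings produce all eight patterns $(x_1,x_2,x_3)$, then the matching edge at $v$ does not determine both $x_1+x_3$ and $x_2+x_3$ modulo 2.*

*Proof.* Take a counterexample with the fewest nodes. Matchings with the same edge at $v$ then have equal or complementary patterns.

Delete all edges that lie in no perfect matching. Each $v_j$ lies in the component of $v$, since otherwise $x_j$ alone could be changed without touching that component. By minimality, $H$ is matching covered.

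*Tight cuts.* Let $\delta(S)$ be a nontrivial tight cut with $v\notin S$. Given $M$ and $M'$ with the same cut edge, combine $M'$ inside $S$ with $M$ outside. The result $M''$ agrees with $M$ at $v$.

If $S$ contains all $v_j$, then $M''$ has the pattern of $M'$. So the patterns of $M$ and $M'$ are equal or complementary, and we shrink the complement of $S$ to a new node $v$.

Otherwise $M''$ and $M$ agree in one coordinate, and hence in all. So the cut edge determines $x_j$ for every $v_j\in S$. We shrink $S$ and read these coordinates at the new node. In both cases we obtain a smaller counterexample.

*The Petersen graph.* Suppose that $v$ has exactly three neighbors. For a neighbor $b$, let $J_b=\{j:v_j=b\}$, and let $P_b$ be the set of patterns of matchings that pair $v$ with $b$. Such a matching consists of an arbitrary edge $vb$ and an arbitrary perfect matching of $H-v-b$.

If $J_b$ is empty, $P_b$ is contained in a complementary pair. Otherwise the coordinates outside $J_b$ are constant on $P_b$. Since the three sets $P_b$ cover eight patterns, some $J_b$ has two elements. Say $J_b=\{1,2\}$ and $x_3=\alpha$ on $P_b$. Each of the other two sets contains at most one pattern with $x_3\ne\alpha$, but there are four such patterns. Hence $v$ does not have exactly three neighbors, and the Fact applies to $H$.

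*The remaining case.* By symmetry, let $v_3\notin\{v_1,v_2\}$. For $j=1,2$, apply Lemma 1 to the nodes $v,v_j,v_3$, with functions $s^j$ reading $x_j+x_3$, $x_j$ and $x_3$, respectively. We obtain constants $\pi^j_a$ and colorings $c_j$.

The edges of a perfect matching with $c_1=c_2=1$ cover an even number of nodes. Thus, over $\mathbb F_2$,
$$\sum_a\bigl(s^1_a(M)+\pi^1_a\bigr)\bigl(s^2_a(M)+\pi^2_a\bigr)=0 .$$
Write the left side as a multilinear polynomial in $x_1,x_2,x_3$. It vanishes at all eight points, so it is the zero polynomial. But $x_1x_3$ occurs in the term of $v$ and in no other term, a contradiction. □

**Lemma 3.** *Let the edges of a 3-connected graph $G$ be divided into two sets with at least two edges each. For one of these sets, say $X$, there are Eulerian sets $Z_1,Z_2$ such that $(Z_1\cup Z_2)\cap X$ is a forest meeting each of $Z_1\setminus Z_2$, $Z_2\setminus Z_1$ and $Z_1\cap Z_2$.*

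*Proof.* First suppose that both sets form connected spanning subgraphs. Choose a forest $\{e_1,e_2,e_3\}$ in one of them and a spanning tree in the other. Let $Z_j$ be the symmetric difference of the fundamental cycles of $e_j$ and $e_3$.

In the other cases we find three internally disjoint paths $P_1,P_2,P_3$ with common ends, two of which contain edges of both sets. This suffices: let $X$ be a set that meets the third path, and put $Z_j=P_j\cup P_3$.

Suppose that one set is a matching. Take a cycle through two of its edges $pq$ and $p'q'$, visiting $p,q,p',q'$ in this order. At each of $p$ and $p'$ the cycle has an edge of both sets. Deleting $p$ and $p'$ leaves two nonempty arcs, and these are joined by a path in $G-p-p'$. A shortest such path, together with the cycle, gives the three paths.

Otherwise, one of the sets has a component $K$ with at least three nodes that misses some node $u$. There are three paths from $u$ to $K$ that are disjoint apart from $u$ and meet $K$ only in their ends. Their last edges belong to the other set. A minimal tree in $K$ through the three ends consists of three paths from a common node, at most one of them trivial. Concatenation gives the required paths. □

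**Theorem 3.** *Let $H$ be a matching model of a 3-connected graph $G$. Then $G$ is planar. Moreover, $H$ is an expansion of $G$, or it reduces to an expansion with fewer edges by deleting edges and components and shrinking sides of tight cuts.*

*Proof.* Delete the edges that lie in no perfect matching. Let $X\subseteq E$ be the set of edges whose gates lie in a given component. Combining a matching for a cut $C$ with one for the empty cut shows that $C\cap X$ is a cut.

If $\emptyset\ne X\ne E$, some node $u$ of $G$ meets both $X$ and its complement. Then $\delta(u)\cap X$ is a nonempty cut properly contained in $\delta(u)$, although $G-u$ is connected. So all gates lie in one component, and we delete the others. Now $H$ is matching covered.

*Removing tight cuts.* Let $\delta(S)$ be a nontrivial tight cut, and let $X=\{e:v_e\in S\}$. Combining matchings shows:

$(*)$ If $M$ and $M'$ use the same edge of $\delta(S)$, then $\{e\in X: x_e(M)\neq x_e(M')\}$ is a cut of $G$.

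Suppose that both sides contain at least two gates. Name the sides so that $X$ is the set given by Lemma 3. In the forest $F=(Z_1\cup Z_2)\cap X$, choose $e_1\in Z_1\setminus Z_2$, $e_2\in Z_2\setminus Z_1$ and $e_3\in Z_1\cap Z_2$.

Shrink the complement of $S$ to a node $v$. By $(*)$, the matching edge at $v$ determines the parity of $\sum_{e\in Z_j\cap X}x_e$ for $j=1,2$. Now delete $A_e$ for all $e\in F\setminus\{e_1,e_2,e_3\}$, which forces $x_e=0$. As $F$ is a forest, all eight patterns on $e_1,e_2,e_3$ still occur. This contradicts Lemma 2.

So one side, say $S$, contains at most one gate. Since $G$ has no bridge, $(*)$ shows that the value at this gate is determined by the cut edge. We shrink $S$ and move the gate, if there is one, to the new node. This gives a matching covered model with fewer edges. Repeating the step, we reach a model without nontrivial tight cuts, which we again call $H$.

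*Excluding the Petersen graph.* Exchanging a matching edge for a parallel one changes at most two coordinates of $x$. Distinct cuts of $G$ differ in at least three edges, so it changes none. The Petersen graph has six perfect matchings, whereas $G$ has $2^{n-1}\ge8$ cuts. Hence the Fact applies to $H$.

*Recovering the faces.* Split every gate $v_e$ into two terminals, one keeping $A_e$ and one keeping the other edges. Call the result $H^\circ$. It has no isolated nodes, because each $x_e$ takes both values. Let $\Gamma$ be the graph whose nodes are the components of $H^\circ$, in which $e\in E$ joins the components of its two terminals. It is connected.

Let $Z$ be a cycle of $G$. The cuts of $G$ meet $Z$ in exactly its even subsets. So Lemma 1 applies to the gates of $Z$ and the indicator functions of their sets $A_e$. The resulting coloring is constant on each component of $H^\circ$, and the two terminals of $e$ get different colors exactly if $e\in Z$. Thus every cycle of $G$ is a cut of $\Gamma$. Taking orthogonal complements, every Eulerian set of $\Gamma$ is a cut of $G$.

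Conversely, view a perfect matching of $H$ as a matching of $H^\circ$. In each component, the number of covered terminals has the parity of the number of inner nodes. Comparison with a matching for the empty cut shows that every cut of $G$ is Eulerian in $\Gamma$.

Hence $\Gamma$ is an abstract dual of $G$. By Whitney's theorems [16, 17], a graph with an abstract dual is planar, and the only connected abstract dual of a 3-connected planar graph is its geometric dual.

So $H^\circ$ has one component $H_f$ for each face $f$, with one terminal for each edge of $f$. The cuts induce $2^{d_f-1}$ patterns on $f$. Therefore every set of terminals of the correct parity occurs as the covered set, and $H_f$ is a city. □

**Corollary 2.** *A graph has a matching model if and only if it is planar.*

*Proof.* Models pass to minors. To delete $e$, forget its gate. To contract $e$, delete $A_e$ and then forget the gate. A planar graph is a subgraph of a triangulation, which has a model by Theorem 1. A nonplanar graph has a minor $K_5$ or $K_{3,3}$, and these have no model by Theorem 3. □

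**Corollary 3.** *Let $G$ be planar and 3-connected. Every matching model $H$ of $G$ satisfies*
$$|E(H)|+\frac{k(k-3)}2\,|V(H)|\ \ge\ \binom{k+1}2(n-2)\qquad\text{for all integers }k\ge3 .$$
*The minimum number of edges is $6n-11$ if $G$ is a triangulation of odd order, and $6n-12$ otherwise. The models with $6n-12$ edges are exactly the expansions of even order by clique trees with blocks $K_3$ and $K_4$.*

*Proof.* The reduction of Theorem 3 does not increase the left side, so let $H$ be an expansion. The disjoint union of its cities has $d=2m$, $i=|V(H)|-m$ and $D=m-n+2$. Theorem 2 gives the inequality, which for $k=3$ reads $|E(H)|\ge6n-12$.

If a model attains this bound, no reduction can have taken place, and all its cities are 3-extremal. For a triangulation they are all triangles. Then $|V(H)|=3n-6$, so $n$ must be even. Section 3 provides the matching constructions. □

## 6 An Algorithmic Variant

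A model of a triangulation has at least $3n-6$ nodes, one for each gate. We can go below this number by giving up some gates and letting the construction depend on the signs of the weights.

Let $n\ge4$, and triangulate $G$ with edges of weight zero. The dual is cubic and bridgeless, so a perfect matching $P_0$ of it can be found in linear time [18]. The graph $G_D-P_0$ consists of $c\le(2n-4)/3$ cycles.

For $P\subseteq P_0$, call a dual node *marked* if it is covered by an edge $e\in P$ with $w(e)\le0$. We need an orientation $R$ of $G_D-P$ whose in-degrees are odd exactly at the marked nodes.

If no weight is positive, we take $P=P_0$ and orient each cycle cyclically. In general, we remove $c-1$ edges from $P_0$ to make $G_D-P$ connected. If necessary we remove one more, so that $G_D-P$ has an even number of edges. The number of marked nodes is even, so $R$ exists.

The faces of $G-P$ are triangles and quadrilaterals, and $R$ gives each of them even in-degree. Expand each face by a single $K_3$ or $K_4$, with $R$ as reference orientation. This is a model of $G-P$ with $6n-12$ edges and $3n-6-|P|\le2n-4+c$ nodes. We weight it as in Section 2.

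It remains to account for an edge $e\in P$. It divides a quadrilateral into triangles $\Delta$ and $\Delta'$. In the corresponding $K_4$, add $|w(e)|$ to the four edges joining a gate of $\Delta$ to a gate of $\Delta'$.

Given a perfect matching $M$, let $y$ be the number of gates of $\Delta$ covered inside this $K_4$. The cut $x(M)$ extends uniquely to $G$, and $x_e$ is congruent to $y$ plus the in-degree of $\Delta$ in $R$. By the choice of the marked nodes,
$$w(e)x_e=\min\{w(e),0\}+|w(e)|\cdot(y\bmod2).$$

If $y$ is odd, $M$ contains exactly one of the four edges. If $y$ is even, it contains none or two. Two of them can be exchanged for the remaining two edges of the $K_4$ without changing the cut. Thus the lightest matching representing a cut has the weight of that cut, up to a fixed constant. In terms of MAX-CUT, we obtain the following.

**Theorem 4.** *MAX-CUT on an arbitrarily weighted planar graph with $n\ge4$ nodes reduces in linear time to minimum-weight perfect matching in a graph with $6n-12$ edges and at most $(8n-16)/3$ nodes. For nonnegative weights, $2n-4$ nodes suffice.*

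On triangulations, this is two fifths of the edges and at most one third of the nodes used in [5]. The graph can be drawn with one crossing per $K_4$, so the separator method of [19] applies as in [5] and gives running time $O(n^{3/2}\log n)$.

## 7 Conclusion

For 3-connected graphs, the expansion of the dual into cities is forced once every edge has its own gate. Trees of Fisher's triangles and Kasteleyn's $K_4$ are then exactly the cities with fewest edges.

The lower bounds concern matching models. They do not cover methods that use the weights to discard cuts in advance, and we make no claim about measured running times. For planar graphs that are only 2-connected, Corollary 1 gives the bound $6n-12$ for expansions. We do not know whether it holds for all their models.
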